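# A Short Proof of the Minimax Property of the Modified Jeffreys Mixture for Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract:** Takeuchi, Kawabata and Barron showed that, for an FSMX model, a slightly modified Jeffreys mixture attains the minimax regret over all data sequences up to $o(1)$. We give a short, self-contained proof, including the matching lower bound. The proof classifies sequences by their smallest transition count. If this count stays bounded, Stirling's formula suffices. If it diverges, however slowly, a comparison of flows across cuts of the state graph shows that the stationary probabilities in Jeffreys prior cancel the empirical state frequencies. No Laplace integration is carried out on the parameter space. The argument also determines, apart from the endpoint, the admissible range of the exponent in the modification.

## 1 Introduction

We consider universal coding of individual sequences with respect to an FSMX model, a class of Markov sources described by a context tree. Takeuchi, Kawabata & Barron [7, Theorem 1] mix Jeffreys prior with a Dirichlet($\alpha$) prior of weight $n^{-b}$, where $0<\alpha<1/2$. They show that, for some $b>0$, the resulting code is asymptotically minimax with no restriction on the data. An expanded version of their paper is [8].

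The memoryless case is due to Xie & Barron [11], who work with explicit Dirichlet integrals. Jacquet & Szpankowski [1] obtain the minimax value for Markov chains by counting types with generating functions, which does not give the regret of the mixture. Takeuchi & Barron [6] treat general smooth families, mainly for sequences whose maximum likelihood estimate (MLE) is interior.

The proof outlined in [7] uses Laplace integration, uniformly over sequences whose MLE is at distance at least of order $n^{-a}$ from the boundary. It therefore has to compare the empirical and expected Fisher information. This takes a lower bound on the stationary probabilities, a cofactor estimate of their derivatives, an extension of the data to a closed path, and a suitable choice of $a$. The remaining sequences are handled by a lemma of [11].

We need none of these steps. As in [11], we evaluate Dirichlet integrals by Stirling's formula. The effect of memory is then confined to one expectation, which we control with a single elementary inequality (Lemma 2). Its error depends on the smallest transition count and not on the distance of the MLE from the boundary. Hence no rates have to be balanced, and convergence in probability is enough.

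## 2 Preliminaries

We use the setting of [7]. Let $\mathcal X=\{0,1,\dots,k\}$ with $k\ge1$. Let $\partial T$ be the set of contexts (states) of a finite context tree $T$, let $M=|\partial T|$, and let $d$ be the greatest length of a context. Each string $u$ of length at least $d$ has exactly one postfix $\tau(u)$ in $\partial T$. The FSMX condition says that $\tau(sx)$ is also defined for all $s\in\partial T$ and $x\in\mathcal X$. An initial string $x_{-d+1}^0$ and data $x^n$ thus determine a state path
$$s_0=\tau(x^0_{-d+1}),\qquad s_i=\tau(s_{i-1}x_i).$$

We regard each pair $(s,x)$ as an *edge* from $s$ to $\tau(sx)$. This graph is strongly connected, since reading the string $t\in\partial T$ leads from any state to $t$.

Let $n_s^x$ be the number of times the path uses the edge $(s,x)$, and put
$$n_s=\sum_{x\in\mathcal X}n_s^x,\qquad L=\min_{s,x}n_s^x .$$
The parameter $\eta=(\eta_s^x)$ consists of one probability vector on $\mathcal X$ for each state. It ranges over a product $H$ of $M$ simplices, with Lebesgue measure $d\eta$ in the coordinates $\eta_s^x$, $x\ne0$. The MLE is $\hat\eta_s^x=n_s^x/n_s$, arbitrary if $n_s=0$. With $0^0=1$,
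$$p(x^n|\eta)=\prod_{s,x}(\eta_s^x)^{n_s^x},\qquad p(x^n|\hat\eta)=\prod_s\frac{\prod_x (n_s^x)^{n_s^x}}{n_s^{\,n_s}} .$$

A code $q$ is a probability mass function on $\mathcal X^n$ for each initial string, which we suppress in the notation. Its maximum regret is
$$\bar r_n(q)=\max_{x_{-d+1}^n}\log\frac{p(x^n|\hat\eta)}{q(x^n)},$$
where logarithms are natural.

For $\eta$ in the interior of $H$, the state chain is irreducible and has a unique, positive stationary distribution $\mu_s=\mu_s(\eta)$. The Fisher information is block diagonal. Its block at $s$ is $\mu_s(\delta_{xy}/\eta_s^x+1/\eta_s^0)_{1\le x,y\le k}$, with determinant $\mu_s^k/\prod_{x\in\mathcal X}\eta_s^x$. Writing $D_a(\eta)=\prod_{s,x}(\eta_s^x)^{a-1}$, Jeffreys prior and the Dirichlet($\alpha$) prior are
$$w_J(\eta)=\frac{D_{1/2}(\eta)}{C_J}\prod_s\mu_s(\eta)^{k/2},\qquad w_\alpha(\eta)=\frac{D_\alpha(\eta)}{C_\alpha}.$$
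Here $C_J$ and $C_\alpha$ are the normalizing constants, and $C_J$ is finite because $\mu_s\le1$. Let $m_J$ and $m_\alpha$ denote the mixtures of $p(\cdot|\eta)$ under these priors.

## 3 Result

The modified Jeffreys mixture of [7] is
$$m_n=(1-n^{-b})\,m_J+n^{-b}\,m_\alpha .$$

**Theorem 1** *Let $0<\alpha<1/2$ and $0<b<1/2-\alpha$. Then, as $n\to\infty$,*
$$\bar r_n(m_n)=\frac{kM}{2}\log\frac n{2\pi}+\log C_J+o(1).\tag{1}$$
*The minimax regret $\inf_q\bar r_n(q)$ has the same expansion.*

**Remark 1:** Theorem 1 of [7] is (1) for some $b>0$. Section 5 shows that (1) fails for every $b>1/2-\alpha$.

**Remark 2:** Apart from elementary probability, the proof uses only the Dirichlet integral, Stirling's formula, and the strong law of large numbers for finite irreducible Markov chains.

## 4 Proof of Theorem 1

Put $\gamma=1/2-\alpha$ and
$$R_n=C_J\Big(\frac n{2\pi}\Big)^{kM/2},\qquad G(q)=R_n\,\frac{q(x^n)}{p(x^n|\hat\eta)} .$$
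The regret of $q$ on the given data is $\log R_n-\log G(q)$, and $G$ is linear in $q$.

### 4.1 The Two Mixtures

For $c>0$ and integers $j\ge0$, define $\sigma_c(j)$ by
$$\Gamma(j+c)=\sigma_c(j)\,\sqrt{2\pi}\;j^je^{-j}(j+1)^{c-1/2}.$$
Stirling's formula gives $\sigma_c(j)\to1$ as $j\to\infty$, so $\sigma_c$ is bounded away from $0$ and $\infty$. Substituting into the Dirichlet integral, we get for $a>0$
$$
\begin{aligned}
\int_H p(x^n|\eta)D_a(\eta)\,d\eta
&=\prod_s\frac{\prod_x\Gamma(n_s^x+a)}{\Gamma(n_s+(k+1)a)}\\
&=\rho_a\,p(x^n|\hat\eta)\prod_s\Big(\frac{2\pi}{n_s+1}\Big)^{k/2}\prod_{s,x}\Big(\frac{n_s+1}{n_s^x+1}\Big)^{1/2-a},
\end{aligned}\tag{2}
$$
where $\rho_a=\prod_{s,x}\sigma_a(n_s^x)\big/\prod_s\sigma_{(k+1)a}(n_s)$. The factor $\rho_a$ lies between two positive constants depending only on $a,k,M$, and it tends to $1$ as $L\to\infty$.

First take $a=\alpha$. Since $n\ge(n+1)/2$, there is a constant $c_0>0$ such that, for all $n\ge1$ and all data,
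$$G(m_\alpha)\ \ge\ c_0\prod_s\Big(\frac{n+1}{n_s+1}\Big)^{k/2}\prod_{s,x}\Big(\frac{n_s+1}{n_s^x+1}\Big)^{\gamma}\ \ge\ c_0\Big(\frac{n+1}{L+1}\Big)^{\gamma}.\tag{3}$$
For the second inequality, note that every fraction is at least $1$. Keep only the factors of one edge $(s,x)$ with $n_s^x=L$ and of its state $s$, and use $k/2\ge\gamma$.

Next take $a=1/2$. Let $\eta$ be random with density proportional to $p(x^n|\eta)D_{1/2}(\eta)$. Its rows $\eta_s$ are then independent, with Dirichlet parameters $(n_s^x+1/2)_{x\in\mathcal X}$. By the form of $w_J$, the quantity $C_Jm_J(x^n)$ is the integral (2) multiplied by $E\prod_s\mu_s(\eta)^{k/2}$. Hence
$$G(m_J)=\rho_{1/2}\,E[Z],\qquad Z=\prod_s\Big(\frac{n\,\mu_s(\eta)}{n_s+1}\Big)^{k/2}.\tag{4}$$

We prove the following lemma in Section 4.3.

**Lemma 1** *Along any sequence of data strings with $L\to\infty$, we have $Z\to1$ in probability.*

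Since $Z\ge0$, we have $E[Z]\ge(1-\epsilon)P(Z\ge1-\epsilon)$ for $0<\epsilon<1$. So (4) and Lemma 1 give
$$\liminf G(m_J)\ge1\qquad\text{if } L\to\infty.\tag{5}$$
Since also $Z\le(n/L)^{kM/2}$, bounded convergence gives
$$G(m_J)\to1\qquad\text{if } n\to\infty\text{ and }\liminf L/n>0.\tag{6}$$

### 4.2 Upper and Lower Bounds

*Upper bound.* Suppose that $\bar r_n(m_n)\le\log R_n+o(1)$ fails. Then there are $\epsilon>0$ and data strings with $n\to\infty$ on which $G(m_n)\le1-\epsilon$. Passing to a subsequence, we may assume that $L$ is bounded or that $L\to\infty$.

- If $L$ is bounded, (3) gives $G(m_n)\ge n^{-b}G(m_\alpha)\to\infty$, because $b<\gamma$.
- If $L\to\infty$, (5) gives $G(m_n)\ge(1-n^{-b})G(m_J)\ge1-o(1)$.

Both cases contradict $G(m_n)\le1-\epsilon$.

*Lower bound.* Fix the initial string. For any code $q$ we have $p(x^n|\hat\eta)\le e^{\bar r_n(q)}q(x^n)$. Following Shtarkov [4], we sum over $x^n$ and obtain
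$$\frac{e^{\bar r_n(q)}}{R_n}\ \ge\ \sum_{x^n}\frac{p(x^n|\hat\eta)}{R_n}\ =\ E_{m_J}\Big[\frac1{G(m_J)}\Big].\tag{7}$$
Draw a parameter $\xi$ from $w_J$, and then an infinite sequence from the source $\xi$. Each prefix $x^n$ has law $m_J$. Almost surely $\xi$ is interior, and the strong law gives $n_s^x/n\to\mu_s(\xi)\xi_s^x>0$ for every edge. By (6), $G(m_J)\to1$ almost surely. By Fatou's lemma, the right side of (7) is at least $1-o(1)$. It does not depend on $q$, so
$$\log R_n-o(1)\ \le\ \inf_q\bar r_n(q)\ \le\ \bar r_n(m_n)\ \le\ \log R_n+o(1).$$
This proves Theorem 1, given Lemma 1.

### 4.3 Stationary Probabilities and State Frequencies

We derive Lemma 1 from a deterministic inequality.

**Lemma 2** *Suppose that $L\ge1$ and that $\eta$ is interior. Put $\Delta=\max_{s,x}|\log(\eta_s^x/\hat\eta_s^x)|$. Then, for every state $s$,*
$$\Big|\log\frac{n\,\mu_s(\eta)}{n_s}\Big|\ \le\ (M-1)\Big(2\Delta+\frac1L\Big).$$

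**Proof:** Put $r_s=n\mu_s/n_s$, and give the edge $(s,x)$ the flow
$$n\mu_s\eta_s^x=r_s\,n_s^x\cdot\frac{\eta_s^x}{\hat\eta_s^x}.\tag{8}$$
Number the states so that $r_1\ge\dots\ge r_M$. Fix $1\le j<M$ and let $A=\{1,\dots,j\}$. By stationarity, the total flow on the edges leaving $A$ equals the total flow on the edges entering $A$. Call this value $F$.

Let $N$ be the number of steps at which the state path leaves $A$. Some edge leaves $A$, so $N\ge L$. Exits and entries alternate, so the path enters $A$ at most $N+1$ times.

A leaving edge starts at a state with $r_s\ge r_j$, and an entering edge starts at a state with $r_s\le r_{j+1}$. Summing (8) over each kind of edge gives
$$e^{-\Delta}\,r_j\,N\ \le\ F\ \le\ e^{\Delta}\,r_{j+1}\,(N+1).$$
Hence $\log(r_j/r_{j+1})\le2\Delta+1/L$. Summing over $j$ gives $\log(r_1/r_M)\le(M-1)(2\Delta+1/L)$. Finally, the weighted average $\sum_s(n_s/n)r_s$ equals $1$, so both $1$ and $r_s$ lie in $[r_M,r_1]$. **Q.E.D.**

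**Remark:** Lemma 2 is a variant of O'Cinneide's bound [3] on the relative error of a stationary distribution; see also [5, 9]. The balance of stationary flow across a cut is classical (see [2]). So is the near balance of transition counts [10], which is also used in [7]. Applying both to the same cut lets us compare $\mu(\eta)$ directly with the state frequencies, without passing through $\mu(\hat\eta)$.

**Proof of Lemma 1:** A Beta$(u,v)$ variable has mean $u/(u+v)$, and its variance divided by its squared mean is $v/(u(u+v+1))\le1/u$. The coordinate $\eta_s^x$ is such a variable, with $u=n_s^x+1/2\ge L$ and $u+v=n_s+(k+1)/2$. Hence $Y=\eta_s^x/\hat\eta_s^x$ satisfies
$$E[Y]=\frac{1+1/(2n_s^x)}{1+(k+1)/(2n_s)}\to1,\qquad \operatorname{Var}Y\le\frac{(E[Y])^2}{L}\to0 .$$
By Chebyshev's inequality, applied to each of the finitely many edges, $\Delta\to0$ in probability. Lemma 2 then gives $n\mu_s(\eta)/n_s\to1$ in probability for every $s$. Since $n_s\ge L\to\infty$, it follows that $Z\to1$ in probability. **Q.E.D.**

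## 5 Concluding Remark

The context tree entered the proof only through the strong connectivity of the state graph. Theorem 1 therefore holds for any strongly connected finite-state machine with deterministic transitions and a free distribution on $\mathcal X$ at each state.

The same formulas show that the threshold $1/2-\alpha$ for $b$ cannot be raised. Let $t=\tau(0^d)$, so that the edge $(t,0)$ is a loop. Generate data by repeating a closed walk that uses every edge except this loop. Then $n_t^0=0$, while all other edge counts and all $n_s$ are of order $n$. By (2),
$$G(m_\alpha)=O(n^\gamma),\qquad \rho_{1/2}\to\sigma_{1/2}(0)=1/\sqrt2 .$$
A loop crosses no cut, so the proofs of both lemmas remain valid when it is omitted from the definitions of $L$ and $\Delta$. As $Z$ is bounded, (4) gives $G(m_J)\to1/\sqrt2$. For $b>\gamma$, the regret of $m_n$ on these data is therefore $\log R_n+\frac12\log2+o(1)$, and (1) fails. We make no claim for $b=\gamma$.

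## References

[1] P. Jacquet & W. Szpankowski, "Markov types and minimax redundancy for Markov sources," *IEEE Trans. Inform. Theory*, vol. 50, no. 7, pp. 1393–1402, 2004.

[2] F. P. Kelly, *Reversibility and Stochastic Networks*, Wiley, 1979.

[3] C. A. O'Cinneide, "Entrywise perturbation theory and error analysis for Markov chains," *Numerische Mathematik*, vol. 65, pp. 109–120, 1993.

[4] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Problems of Information Transmission*, vol. 23, pp. 3–17, 1987.

[5] E. Solan & N. Vieille, "Perturbed Markov chains," *J. Applied Probability*, vol. 40, pp. 107–122, 2003.

[6] J. Takeuchi & A. R. Barron, "Asymptotically minimax regret by Bayes mixtures," arXiv:2406.17929, 2024.

[7] J. Takeuchi, T. Kawabata & A. R. Barron, "Properties of Jeffreys mixture for Markov sources," *Proc. of the 2001 Workshop on Information-Based Induction Sciences (IBIS2001)*, Tokyo, 2001.

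[8] J. Takeuchi, T. Kawabata & A. R. Barron, "Properties of Jeffreys mixture for Markov sources," *IEEE Trans. Inform. Theory*, vol. 59, no. 1, pp. 438–457, 2013.

[9] E. Thiede, B. Van Koten & J. Weare, "Sharp entrywise perturbation bounds for Markov chains," arXiv:1410.1431, 2014.

[10] P. Whittle, "Some distribution and moment formulae for the Markov chain," *J. Royal Statistical Society B*, vol. 17, pp. 235–242, 1955.

[11] Q. Xie & A. R. Barron, "Asymptotic minimax regret for data compression, gambling, and prediction," *IEEE Trans. Inform. Theory*, vol. 46, no. 2, pp. 431–445, 2000.
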